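\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{proposition}{Proposition}

\title{The log threshold in $K$ dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Log-thresholding returns the nonzero local minimum of a scalar log-regularized problem. When the offset in the logarithm is small, this minimum exists once the datum exceeds $\sqrt{2\lambda}$. We ask what the threshold becomes when $K$ coefficients are coupled by an arbitrary matrix, and show that it is exactly $\sqrt{\lambda K(K+1)}$. For every matrix, every least squares fit on $K$ columns lies within this distance of the fit of a local minimum. The constant cannot be improved: below it, zero can be the only stationary point, and iterative log-thresholding then erases the signal even when started from it. For condition number $\kappa$, the worst squared distance has order $\lambda K\min\{K,\log\kappa\}$. For the singular value log-penalty there is no bound in terms of the rank: all local minima can miss an $n\times n$ matrix of fixed rank $K$ by a squared residual of order $\lambda n^{K-1}$.
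\end{abstract}

\section{Introduction}

We study the reconstruction of a sparse vector $x\in\R^N$ from measurements $y\approx Ax$ by means of the objective
\begin{equation}\label{eq:f}
f(x)=\|y-Ax\|^2+\lambda\sum_i\log(\delta+|x_i|),\qquad \lambda,\delta>0 .
\end{equation}
Linearizing the logarithm gives the re-weighted $\ell_1$ method \cite{FHB,CWB},
\begin{equation}\label{eq:rw}
x^{n+1}=\arg\min_x\ \|y-Ax\|^2+\lambda\sum_i\frac{|x_i|}{\delta+|x^n_i|}.
\end{equation}
Malioutov and Aravkin \cite{MA} observed that, for small $\delta$, the scalar version of \eqref{eq:f} has its global minimum at zero, so that the useful object is a second, local minimum. It appears when the datum $z$ passes the threshold $x_0=\sqrt{2\lambda}-\delta$, and equals
\[
\cL_\lambda(z)=\tfrac12\sign(z)\Big(|z|-\delta+\sqrt{(|z|+\delta)^2-2\lambda}\Big),\qquad |z|>x_0 .
\]
Setting $\cL_\lambda(z)=0$ otherwise, they defined iterative log-thresholding (ILT):
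\begin{equation}\label{eq:ilt}
x^{n+1}=\cL_\lambda\big(x^n+A^T(y-Ax^n)\big).
\end{equation}

This approach presumes that a useful local minimum also exists when the coefficients are coupled through $A$. How large must the data be to guarantee one, and how well does the best one fit? For a bounded penalty, comparison of objective values shows that the global minimum loses at most a constant times $K$ in squared residual against any $K$-sparse vector. For $\ell_p$ penalties there is no bound independent of $A$, since shrinking $A$ amounts to increasing $\lambda$. Neither argument applies to the logarithm.

In this paper we show that, for small $\delta$, the best local minimum of \eqref{eq:f} loses at most $\lambda K(K+1)$, whatever $A$ and $y$ are, and that this constant is exact. For orthonormal columns the corresponding value is $2\lambda K$. We determine the order of the loss for every condition number between these extremes. We also show that the analogy between sparsity and rank fails here: for the singular value penalty proposed in \cite{MA}, the loss is unbounded already at rank two.

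The closest earlier work is by Prater-Bennette, Shen and Tripp \cite{PST}, who describe the minima of \eqref{eq:f} and the limits of \eqref{eq:rw} completely when $A=I$. For general $A$, accuracy guarantees for local solutions of non-convex regression go back to \cite{FL}. Those in \cite{ZZ,LW,EG}, and those for the log-penalty in \cite{Pan}, assume restricted eigenvalue or curvature conditions, which our main upper bound does not need. On the negative side, Zhang, Wainwright and Jordan \cite{ZWJ} construct a matrix for which every separable penalty, at every $\lambda$, has \emph{some} bad local minimum. Their bound covers all minima only when the penalty is convex. Our lower bounds concern the log-penalty at a given $\lambda$, and cover \emph{every} local minimum, so no initialization or choice of algorithm avoids them.

\section{ILT as exact proximal splitting}

We first fix notation and recall a descent property. Norms are Euclidean for vectors and spectral for matrices. Let $a_i$ be the columns of $A$, and put
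\[
\mu=\lambda/2,\qquad \alpha=\max_i\|a_i\|,\qquad g(x)=A^T(y-Ax).
\]
We call $x$ \emph{stationary} if
\begin{equation}\label{eq:stat}
g_i(x)=\frac{\mu\sign(x_i)}{\delta+|x_i|}\qquad\text{whenever }x_i\ne0 .
\end{equation}
Nothing is required of the zero entries. Local minima of $f$ and fixed points of \eqref{eq:rw} and \eqref{eq:ilt} are all stationary. At a stationary point,
\begin{equation}\label{eq:euler}
\langle y-Ax,Ax\rangle=\mu\sum_i\frac{|x_i|}{\delta+|x_i|}\ge0,
\end{equation}
so $\|Ax\|$ and $\|y-Ax\|$ are at most $\|y\|$. Every nonzero entry then satisfies
\begin{equation}\label{eq:gap}
\delta+|x_i|\ge\frac{\mu}{\alpha\|y\|}.
\end{equation}

By \eqref{eq:gap}, zero is the unique global minimum of $f$ for small $\delta$, in any dimension. ILT leaves zero when $\|A^Ty\|_\infty>x_0$, so it need not decrease $f$, and we do not use the monotonicity statement of \cite{MA}. We use instead the known fact that a monotone thresholding rule is the exact proximal map of a modified penalty \cite{Ant,She}. For $\delta<\sqrt\mu$, define
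\[
\psi(t)=\int_0^t\omega(s+\delta)\,ds,\qquad
\omega(s)=\begin{cases}2\sqrt\mu-s,&s\le\sqrt\mu,\\ \mu/s,&s\ge\sqrt\mu.\end{cases}
\]
The function $\psi$ is increasing and concave, and
\begin{equation}\label{eq:psi}
\psi(t)\le\mu\big(\tfrac32+\log_+(t/\sqrt\mu)\big).
\end{equation}
With $t_0=\sqrt\mu-\delta$, the function $t+\psi'(t)$ equals $x_0$ on $[0,t_0]$ and increases strictly afterwards. Hence $\cL_\lambda(z)$ is a global minimizer of $\frac12(t-z)^2+\psi(|t|)$, and its nonzero values exceed $t_0$ in magnitude. Put $E(x)=\frac12\|y-Ax\|^2+\sum_i\psi(|x_i|)$. The ILT step minimizes $E(x)+\frac12\|x-x^n\|^2-\frac12\|A(x-x^n)\|^2$, and therefore
\begin{equation}\label{eq:descent}
E(x^{n+1})\le E(x^n)-\tfrac12(1-\|A\|^2)\|x^{n+1}-x^n\|^2 .
\end{equation}

\section{The log threshold}

We now state the results for vectors. All proofs are in Section~\ref{S:proofs}. The scalar problem has at most one nonzero local minimum, and this property survives coupling.

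\begin{proposition}\label{P:unique}
For all $A,y,\lambda,\delta$, two local minima of $f$ with the same support are equal.
\end{proposition}

It remains to decide whether a support that fits the data carries a local minimum at all. Fix a set $\Gamma$ of $K\ge1$ columns, for instance the true support, and let $u$ be a least squares fit supported in $\Gamma$. We call $\|A(x-u)\|^2$ the \emph{loss} of $x$. If $x$ is supported in $\Gamma$, the loss equals $\|y-Ax\|^2-\|y-Au\|^2$. The regime of small $\delta$ is
\begin{equation}\label{eq:small}
\delta\Big(\|g(u)\|_\infty+\alpha\sqrt{\lambda K(K+1)}\Big)<\frac\lambda2 .
\end{equation}
This condition involves neither the conditioning of $A$ nor the size of $u$.

\begin{proposition}\label{P:upper}
For all $A$, $y$ and $\Gamma$, if \eqref{eq:small} holds, then $f$ has a strict local minimum $x$, supported in $\Gamma$, with
\[
\|A(x-u)\|^2\le\lambda K(K+1).
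\]
\end{proposition}

The minimum is found by a backward greedy search of the kind studied in \cite{CB}, with a tolerance proportional to the current size. Let $e(S)$ be the least squared residual on the columns $S$. Starting from $S=\Gamma$, delete one index at a time, as long as some $i\in S$ satisfies
\begin{equation}\label{eq:prune}
e(S\setminus\{i\})-e(S)\le2\lambda|S| .
\end{equation}
Then run \eqref{eq:rw} from the least squares fit on $S$. We will see that it converges linearly to the required $x$.

Proposition~\ref{P:upper} is sharp. For $0<\gamma<1$, consider the box
\[
\cY=\{y\in\R^K:\ y_j^2\le2\gamma\lambda(K-j),\ \ j=0,\dots,K-1\},
\]
whose corners have squared norm $\gamma\lambda K(K+1)$.

\begin{proposition}\label{P:lower}
Fix $K$, $\lambda$, $\gamma$ and $\delta_0>0$.

(a) There is an invertible $K\times K$ matrix $A$, of arbitrarily small norm, such that zero is the only stationary point for all $y\in\cY$ and $0<\delta\le\delta_0$. If also $\delta<\sqrt\mu$, ILT reaches zero in finitely many steps from every starting point.

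(b) For each $\tau>0$ there is an invertible $K\times K$ matrix $A$ with unit columns such that, for the same $y$ and $\delta$, every stationary point has $|(Ax)_j|\le\tau$ for all $j\le K-2$.
\end{proposition}

In (a), take all the columns for $\Gamma$. Then $g(u)=0$ and $\alpha$ is small, so \eqref{eq:small} holds, and the loss at a corner of $\cY$ is $\gamma\lambda K(K+1)$. Part (b) shows that normalizing the columns reduces the worst loss by at most $2\lambda$.

These results identify the threshold. Let $A$ have rank $K$, with any number of columns, and let $y$ lie in its range. Choose for $\Gamma$ a basis among the columns. For small $\delta$, a nonzero local minimum then exists whenever
\[
\|y\|>\sqrt{\lambda K(K+1)},
\]
and no smaller radius works for all $A$. At $K=1$ this is the threshold $\sqrt{2\lambda}$ of \cite{MA}.

\subsection{Dependence on conditioning}

The matrices in Proposition~\ref{P:lower} are badly conditioned. The loss grows only logarithmically with the condition number, until it saturates at order $\lambda K^2$.

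\begin{proposition}\label{P:cond}
(a) Suppose that $\|A\|<1$, $\delta<\sqrt\mu$, and $\|Ah\|\ge\|h\|/\kappa$ for all $h$ supported in $\Gamma$. If ILT is run on the columns $\Gamma$ from $u$, every iterate has loss at most $\lambda K(3+2\log\kappa)$. If \eqref{eq:small} also holds, $f$ has a local minimum with loss at most
\[
\lambda K\min\{K+1,\ 3+2\log\kappa\}.
\]
(b) For all $K\ge1$, $\kappa\ge2$ and $\lambda>0$, there are a $K\times K$ matrix $A$ with singular values in $[1/\kappa,1)$ and data $y=Au$ such that, for all small $\delta$, every stationary point has loss at least
\[
\tfrac1{40}\lambda K\min\{K,\ \log\kappa\}.
\]
\end{proposition}

The upper bounds take $\Gamma$ as given and do not say how to find a good support. We also leave open what the worst loss of the best local minimum is when \eqref{eq:small} fails.

\section{The singular value log threshold}

For a matrix $X$ observed through a linear map $\cA$, the objective behind singular value log-thresholding is
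\begin{equation}\label{eq:F}
F(X)=\|y-\cA(X)\|^2+\lambda\sum_i\log(\delta+\sigma_i(X)).
\end{equation}
Many results on sparse vectors carry over to matrices, with rank in place of sparsity. Proposition~\ref{P:upper} does not.

\begin{proposition}\label{P:matrix}
Let $K,m\ge2$ be integers and $n=(K-1)m$. Fix $\lambda,\delta_0>0$ and $0<\gamma<1$. There are an injective linear map $\cA$ on $\R^{n\times n}$, with $\|\cA(X)\|<\|X\|_F$ for $X\neq0$, and a matrix $U$ of rank $K$ with the following property. For $y=\cA(U)$ and $0<\delta\le\delta_0$, every local minimum of $F$, of any rank, satisfies
\[
\|y-\cA(X)\|^2>2\gamma\lambda\Big(\frac n{K-1}\Big)^{K-1}.
\]
\end{proposition}

For $K=2$ the bound is $2\gamma\lambda n$, so no function of the rank controls the loss. For $m=2$ it is $\gamma\lambda2^K$, which is exponential in the size of the matrix. The map $\cA$ is specially constructed, and we make no such claim for matrix completion.

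\section{Examples}

Our first example gives the intuition for the constant. For $K=2$, the matrix of Proposition~\ref{P:lower}(a) is
\[
A=\begin{pmatrix}2\epsilon^2&-\epsilon^2\\-\epsilon&\epsilon\end{pmatrix},\qquad \epsilon\text{ small}.
\]
In the variables $(z_0,z_1)=Ax$, ignoring $\delta$ and constants, the penalty is
\[
\lambda\log|z_0+\epsilon z_1|+\lambda\log|z_0+2\epsilon z_1|.
\]
The two terms first act together on $z_0$, as one penalty of weight $2\lambda$, and erase it when $y_0^2<4\lambda$. Once either coefficient has vanished, the other is proportional to $z_1$, and its penalty erases $z_1$ when $y_1^2<2\lambda$. The surviving coefficient is thus charged twice. With $K$ coefficients the total is $2\lambda(K+(K-1)+\dots+1)=\lambda K(K+1)$.

Our second example is noisy recovery. Let $y=Ax^*+\xi$, where $A$ has unit columns, $x^*$ is supported in $\Gamma$, and $\xi\sim\mathcal N(0,\sigma^2I)$. Take $\lambda=16\sigma^2\log N$ and $\delta\le\sqrt\lambda/(2K+2)$. Each $g_i(u)$ is a centered Gaussian of variance at most $\sigma^2$. With probability at least $1-2/N$ we therefore have $\|g(u)\|_\infty\le\sqrt\lambda/2$, which implies \eqref{eq:small}. Some local minimum then satisfies
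\[
\|A(x-x^*)\|\le\sqrt{\lambda K(K+1)}+\|A(u-x^*)\|,
\]
and the last term has mean square at most $\sigma^2K$.

Conversely, take $N=K$ and the matrix of Proposition~\ref{P:lower}(b), with $\gamma\ge1/2$ and $\tau\le\sqrt\lambda$. Choose $x^*$ with $(Ax^*)_j=\sqrt{2\gamma\lambda(K-j)}-\sqrt\lambda/2$. With probability at least $1-2/N$ we have $y\in\cY$, and then every local minimum has
\[
\|A(x-x^*)\|^2\ge\gamma\lambda K^2-O(\lambda K^{3/2}).
\]
At this tuning, the worst-case prediction error of the best local minimum is therefore $(1+o(1))\lambda K^2$ as $K\to\infty$. Subset selection achieves $O(\lambda K)$ for every matrix; see \cite{ZWJ}.

\section{Existence and absence of local minima}\label{S:proofs}

We now prove Propositions~\ref{P:unique}--\ref{P:matrix}. Along a direction $h$ supported in the support of $x$, the second derivative of $f/2$ at $x$ is
\begin{equation}\label{eq:hess}
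\|Ah\|^2-\mu\sum_i\frac{h_i^2}{(\delta+|x_i|)^2}.
\end{equation}
It is nonnegative at a local minimum. The analogous condition for $\ell_p$ penalties is exploited in \cite{CXY}.

\medskip\noindent{\it Proof of Proposition~\ref{P:unique}:}
Let $x\ne x'$ be local minima with support $S$. Put $h=x-x'$, $p_i=\delta+|x_i|$ and $q_i=\delta+|x_i'|$. Averaging \eqref{eq:hess} at the two points, and subtracting the two copies of \eqref{eq:stat}, gives
\[
\sum_{i\in S}\frac{h_i^2}2\Big(\frac1{p_i^2}+\frac1{q_i^2}\Big)\le\frac{\|Ah\|^2}\mu
=\sum_{i\in S}h_i\Big(\frac{\sign x_i'}{q_i}-\frac{\sign x_i}{p_i}\Big).
\]
Consider an index with $h_i\ne0$. If the signs of $x_i$ and $x_i'$ differ, its term on the right is negative. If they agree, that term is $h_i^2/(p_iq_i)$, with $p_i\ne q_i$. In both cases it is strictly smaller than the term on the left, a contradiction. $\square$

\medskip
For the upper bounds, we first show that the zero entries cause no difficulty.

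\begin{proposition}\label{P:off}
Assume \eqref{eq:small}, and let $x$ have loss at most $\lambda K(K+1)$. Then $\|g(x)\|_\infty<\mu/\delta$. If $x$ is a (strict) local minimum of $f$ among vectors with the same support, it is a (strict) local minimum on $\R^N$.
\end{proposition}

\noindent{\it Proof:}
The first claim follows from $|g_i(x)|\le|g_i(u)|+\alpha\|A(x-u)\|$. Let $x'$ be close to $x$ with the same support, and let $h\ne0$ be small and vanish on that support. Then
\[
f(x'+h)-f(x')\ge2\sum_i\Big(\mu\log\big(1+|h_i|/\delta\big)-|g_i(x')|\,|h_i|\Big)>0.\quad\square
\]

\medskip\noindent{\it Proof of Proposition~\ref{P:upper}:}
Let $S$ be the set left by \eqref{eq:prune}. Put $k=|S|$ and $\rho=\sqrt{\mu k}$, and let $v$ be a least squares fit on $S$. Define
\[
\cB=\{x\text{ supported in }S:\ \|A(x-v)\|\le\rho\}.
\]
For $x\in\cB$, orthogonality of least squares residuals gives
\begin{align*}
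\|A(x-u)\|^2&=e(S)-e(\Gamma)+\|A(x-v)\|^2\\
&\le2\lambda\sum_{j=k+1}^Kj+\frac{\lambda k}2\ \le\ \lambda K(K+1).
\end{align*}
So Proposition~\ref{P:off} applies throughout $\cB$. If $k=0$, we take $x=0$.

Otherwise $d_i=(e(S\setminus\{i\})-e(S))^{1/2}$ exceeds $2\rho$ for every $i\in S$. In particular, the columns in $S$ are independent. Let $(b_i)_{i\in S}$ be the dual basis of their span, so that $x_i=\langle b_i,Ax\rangle$ for $x$ supported in $S$. Deleting column $i$ removes the direction $b_i$ from the span, and hence $|v_i|=d_i\|b_i\|$. Put $\theta=\rho/(\min_id_i-\rho)<1$. Since $|x_i-v_i|\le\rho\|b_i\|$ on $\cB$,
\begin{equation}\label{eq:far}
\sign x_i=\sign v_i,\qquad |x_i|\ge\rho\|b_i\|/\theta\qquad(x\in\cB,\ i\in S).
\end{equation}
Define $Tx$, supported in $S$, by
\[
A\,Tx=Av-\mu\sum_{i\in S}\frac{\sign v_i}{\delta+|x_i|}\,b_i .
\]
By \eqref{eq:far}, $\|A(Tx-v)\|\le\mu k\theta/\rho=\theta\rho$, so $T$ maps $\cB$ into itself. For $x,x'\in\cB$,
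\[
\|A(Tx-Tx')\|\le\mu\sum_{i\in S}\frac{\|b_i\|\,|x_i-x_i'|}{|x_i|\,|x_i'|}\le\theta^2\|A(x-x')\|.
\]
Thus $T$ is a contraction. Its fixed point satisfies \eqref{eq:stat}, because $g_i(Tx)=\mu\sign(v_i)/(\delta+|x_i|)$ for $i\in S$. By \eqref{eq:far}, the form \eqref{eq:hess} is at least $(1-\theta^2)\|Ah\|^2$ there. Proposition~\ref{P:off} shows that the fixed point is a strict local minimum of $f$.

Finally, for $x^n\in\cB$ the vector $Tx^n$ satisfies the optimality conditions of \eqref{eq:rw}, with strict inequalities off $S$. As the columns in $S$ are independent, it is the unique solution. So \eqref{eq:rw}, started at $v$, converges to the fixed point at rate $\theta^2$. $\square$

\medskip
For the lower bound, we need the columns to remain nearly dependent whichever coefficients are deleted. Polynomial interpolation provides this.

\medskip\noindent{\it Proof of Proposition~\ref{P:lower}:}
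For $x\in\R^K$, let $p_x(t)=\sum_{l=0}^{K-1}c_l(x)t^l$ be the polynomial with $p_x(i)=x_i$ for $i=1,\dots,K$. Define the invertible matrix $A=A_\epsilon$ by
\[
(Ax)_l=\epsilon^{K-l}c_l(x),\qquad l=0,\dots,K-1 .
\]
Then $\|A\|=O(\epsilon)$. We show that (a) holds for all small $\epsilon$.

Suppose not. Then there is a sequence $\epsilon\to0$, with data $y\in\cY$, offsets $\delta\le\delta_0$ and stationary points $x\ne0$, all depending on $\epsilon$. Put $z=Ax$, which is bounded. Passing to a subsequence, assume that the support of $x$ is constant, $y\to\bar y$ and $z\to\bar z$. By \eqref{eq:gap}, the nonzero entries of $x$ tend to infinity in magnitude. Hence
\begin{equation}\label{eq:prod}
g_i(x)\,x_i\to\mu
\end{equation}
on the support, and \eqref{eq:euler} shows that $\bar z\ne0$. Let $j$ be the first index with $\bar z_j\ne0$, and put
\[
P(t)=\epsilon^{K-j}p_x(t)=\sum_{l=0}^{K-1}\epsilon^{l-j}z_lt^l,\qquad
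Q(t)=\sum_{l=0}^{j}\epsilon^{l-j}z_lt^l .
\]
The coefficients of $P-Q$ tend to zero. Passing to a further subsequence, assume that each $|P(i)|$ converges in $[0,\infty]$, and let $Z$ be the set of $i\in\{1,\dots,K\}$ with limit zero. This set contains the indices where $x$ vanishes.

We have $|Z|\le j$. Otherwise $Q$, of degree at most $j$, would tend to zero at $j+1$ fixed points. All its coefficients would then tend to zero, contrary to $\bar z_j\ne0$.

Let $J$ be the polynomial of degree less than $|Z|$ that agrees with $Q$ on $Z$, with $J=0$ if $Z$ is empty. Its coefficients $J_l$ tend to zero, and they vanish for $l\ge j$. We test stationarity against the vector
\[
h_i=\epsilon^{j-K}\big(Q(i)-J(i)\big).
\]
It vanishes on $Z$. Off $Z$ we have $h_i/x_i=(Q(i)-J(i))/P(i)\to1$. By \eqref{eq:prod},
\[
\langle g(x),h\rangle\to\mu(K-|Z|)\ge\mu(K-j).
\]
On the other hand, $(Ah)_l=z_l-\epsilon^{j-l}J_l\to0$ for $l<j$, while $(Ah)_j=z_j$ and $(Ah)_l=0$ for $l>j$. Therefore
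\[
\langle g(x),h\rangle=\langle y-z,Ah\rangle\to(\bar y_j-\bar z_j)\bar z_j\le\bar y_j^2/4\le\gamma\mu(K-j).
\]
Since $\gamma<1$, this is a contradiction.

Now run ILT, with $\epsilon$ fixed and $\|A\|<1$. By \eqref{eq:descent}, the iterates are bounded and $x^{n+1}-x^n\to0$. After the first step, nonzero entries exceed $t_0>0$ in magnitude, so the support is eventually constant. On that support,
\[
x_i^{n+1}-x_i^n=g_i(x^n)-\frac{\mu\sign x_i^{n+1}}{\delta+|x_i^{n+1}|}.
\]
Any limit point is thus stationary and has the same support, which must be empty.

For (b), normalize the columns of $A_\epsilon$. If the claim fails along a sequence $\epsilon\to0$, let $\tilde x$ be the offending stationary points and put $x_i=\tilde x_i/\|a_i\|$. This change of variables preserves $z$ and the products $g_ix_i$. Define $\bar z$, $j$ and $Z$ as before; now $j\le K-2$. The Lagrange basis polynomials have degree exactly $K-1$, so $\|a_i\|/\epsilon$ is bounded away from zero. For $i\notin Z$ it follows that $|\tilde x_i|=\|a_i\|\epsilon^{j-K}|P(i)|\to\infty$. Hence \eqref{eq:prod} holds off $Z$, which is all that the contradiction required. $\square$

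\medskip\noindent{\it Proof of Proposition~\ref{P:cond}(a):}
Let $x$ be supported in $\Gamma$ with $E(x)\le E(u)$, and write its loss as $\mu Kq$. Then $\|x-u\|_1/K\le\kappa\sqrt{\mu q}$. Subadditivity and concavity of $\psi$ give
\[
\tfrac12\mu Kq\le\sum_{i\in\Gamma}\big(\psi(|u_i|)-\psi(|x_i|)\big)
\le\sum_{i\in\Gamma}\psi(|u_i-x_i|)\le K\psi(\kappa\sqrt{\mu q}).
\]
By \eqref{eq:psi}, $q\le3+2\log\kappa+\log_+q\le3+2\log\kappa+q/2$. The loss is therefore at most $\lambda K(3+2\log\kappa)$. By \eqref{eq:descent}, this applies to the ILT iterates.

It also applies to a global minimizer $x$ of $E$ over vectors supported in $\Gamma$. Such an $x$ has no entry with $0<|x_i|\le t_0$, since there $\partial_i^2E=\|a_i\|^2-1<0$. So $E-f/2$ is constant near $x$ among vectors with the same support. If $3+2\log\kappa\le K+1$, Proposition~\ref{P:off} shows that $x$ is a local minimum of $f$. Otherwise we use Proposition~\ref{P:upper}. $\square$

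\medskip
The compactness argument for Proposition~\ref{P:lower} gives no bound on the condition number. For that we use Cauchy matrices, whose Schur complements are rescaled Cauchy matrices. As in \cite{ZWJ}, the conditioning is then adjusted through the block size of a block-diagonal matrix.

\medskip\noindent{\it Proof of Proposition~\ref{P:cond}(b):}
We first build a block of size $m$. Let $s_i=m+i$ and $C_{il}=1/(s_i+s_l)$ for $1\le i,l\le m$. The matrix $C$ is positive definite, being the Gram matrix of the functions $e^{-s_it}$ on $t>0$. Put $c=\sqrt{\mu/2}$, $A=C^{-1/2}$ and $y=cA\mathbf1$. For a principal submatrix $C_S$, write
\[
q_S(v)=(v-c\mathbf1)^TC_S^{-1}(v-c\mathbf1).
\]
Fix $j\in S$ and put $\beta_i=(s_i-s_j)/(s_i+s_j)$. Direct computation gives
\begin{equation}\label{eq:schur}
C_{il}-\frac{C_{ij}C_{jl}}{C_{jj}}=\beta_iC_{il}\beta_l,\qquad 1-\frac{C_{ij}}{C_{jj}}=\beta_i .
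\end{equation}
By block inversion, $q_S(v)=2c^2s_j+q_{S\setminus\{j\}}\big((v_i/\beta_i)_{i\ne j}\big)$ when $v_j=0$. Repeating this step, we find for $x$ with support $S$ that
\begin{equation}\label{eq:cauchy}
\|y-Ax\|^2=\mu\sum_{j\notin S}s_j+q_S(v),
\end{equation}
where $v_i$ is $x_i$ times a nonzero constant depending only on $i$ and $S$.

For $\delta=0$, condition \eqref{eq:stat} is unchanged by rescaling coordinates. It reads $C_S^{-1}(c\mathbf1-v)=\mu(1/v_i)_{i\in S}$, that is,
\[
c-v_i=\mu\sum_{l\in S}\frac1{(s_i+s_l)v_l},\qquad i\in S .
\]
This is a discrete form of Chandrasekhar's $H$-equation, and we use his symmetrization \cite{Cha}. Divide by $s_iv_i$, sum over $i$, and average the double sum with its transpose. With $W=\sum_{i\in S}1/(s_iv_i)$, the result is $cW-\sum_{i\in S}1/s_i=\mu W^2/2$. Hence
\[
\frac{|S|}{2m}\le\sum_{i\in S}\frac1{s_i}=cW-\frac\mu2W^2\le\frac{c^2}{2\mu}=\frac14 .
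\]
So $|S|\le m/2$, and by \eqref{eq:cauchy} every vector with this support has squared residual at least $\lambda m^2/4$.

This conclusion is unaffected if we rescale $A$ to have norm $3/4$, keeping $y$. It also holds for all small $\delta>0$. Indeed, suppose that a support carries stationary points along a sequence $\delta\to0$. They are bounded by \eqref{eq:euler}, and by \eqref{eq:gap} a limit point has the same support and satisfies \eqref{eq:stat} with $\delta=0$.

Next we bound the conditioning. Iterating \eqref{eq:schur} gives
\[
(C^{-1})_{ii}=2s_i\prod_{j\ne i}\Big(\frac{s_i+s_j}{s_i-s_j}\Big)^2
\le4m\Big(\frac{(4m)^{m-1}}{(i-1)!\,(m-i)!}\Big)^2\le4m(8e)^{2m-2},
\]
where we used $\binom{m-1}{i-1}\le2^{m-1}$ and $m^{m-1}/(m-1)!\le e^{m-1}$. Since $\operatorname{tr}C\le1/2$, the condition number of $A$ is at most
\[
(\operatorname{tr}C\cdot\operatorname{tr}C^{-1})^{1/2}\le\sqrt2\,m(8e)^{m-1}\le\sqrt2\,e^{4(m-1)}.
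\]
Choose $m=\min\{K,\,1+\lfloor\frac14\log(\kappa/2)\rfloor\}$. Then the rescaled block has singular values in $[1/\kappa,3/4]$, and $m\ge\frac15\min\{K,\log\kappa\}$. Place $\lfloor K/m\rfloor\ge K/(2m)$ copies on the diagonal, and fill the remaining coordinates with $\frac34I$ and zero data. Stationarity separates over the blocks, so every stationary point has loss at least $\lambda Km/8$. $\square$

\medskip
In the matrix case, $\det XX^T$ can vanish to very high order along a curve. We use a chain of binomials, a standard source of large {\L}ojasiewicz exponents \cite{Kol}.

\medskip\noindent{\it Proof of Proposition~\ref{P:matrix}:}
Let $D=m^{K-1}$ and $d=(K-1)(m-1)$. Split $\{1,\dots,d\}$ into $K-1$ consecutive groups of size $m-1$, and let $a(j)$ be the first index of the group containing $j$. For $z\in\R^d$, with the convention $z_{d+1}=0$, put
\[
w_j=\epsilon z_{a(j)}z_j-z_{j+1}\quad(1\le j\le d),\qquad p(z)=\sum_jw_j^2 .
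\]
Give $z_j$ the weight $D_j$, where $D_1=1$ and $D_{j+1}=D_j+D_{a(j)}$. Then $w_j$ is weighted homogeneous of degree $D_{j+1}$. Each group multiplies the weight by $m$, so $D_{d+1}=D$.

Choose $\rho,R>0$ with $\rho^2=4\gamma\mu D<R^2<4\mu D$, and let $\cB$ be the ball $\|z-Re_1\|\le\rho$. If $w=0$, successive substitution gives $\epsilon^{D-1}z_1^D=0$. Since $z_1>0$ on $\cB$, we have $p>0$ there.

\emph{Step 1.} We claim that, for small $\epsilon$,
\[
\Phi(z)=\tfrac12\|z-Re_1\|^2+\tfrac\mu2\log p(z)
\]
has no critical point in $\cB$. The estimates below are uniform on $\cB$, where $p=O(1)$. For $2\le i\le d$, the equation $\partial_i\Phi=0$ gives $w_{i-1}=pz_i/\mu+O(\epsilon\sqrt p)$. As $z_i=-w_{i-1}+O(\epsilon)$, we obtain
\[
(1+p/\mu)\,w_{i-1}=O(\epsilon\sqrt p).
\]
At a critical point, therefore, $w_d^2=(1-O(\epsilon^2))p$. Euler's identity for weighted homogeneous polynomials now gives
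\begin{align*}
0=\sum_iD_iz_i\,\partial_i\Phi
&=z_1(z_1-R)+\sum_{i\ge2}D_iz_i^2+\frac\mu p\sum_jD_{j+1}w_j^2\\
&\ge-R^2/4+\mu D\,(1-O(\epsilon^2)).
\end{align*}
The right side is positive for small $\epsilon$, which proves the claim. Fix such an $\epsilon$.

\emph{Step 2.} We realize $p$ approximately as a determinant. Let $v\in\R^{K-1}$ list the first variable of each group, and let $z_+=(z_2,\dots,z_{d+1})^T$. Let $B$ be the $(K-1)\times d$ matrix whose column $j$ has the entry $z_j$ in the row of its group, and zeros elsewhere. For $\eta>0$, put
\[
X(z)=\begin{pmatrix}-v^T&-\eta z_+^T\\ I&\eta\epsilon B\end{pmatrix}\in\R^{K\times n}.
\]
This map is affine and injective. Adding $v^T$ times the lower rows to the first row turns that row into $(0,\eta w^T)$, and does not change $\det XX^T$. So $X(z)$ has rank $K$ on $\cB$, and
\[
\eta^{-2}\det X(z)X(z)^T=\det\begin{pmatrix}p&\eta\epsilon(Bw)^T\\ \eta\epsilon Bw&I+\eta^2\epsilon^2BB^T\end{pmatrix}.
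\]
The right side is a polynomial in $(z,\eta)$ that equals $p$ at $\eta=0$. Consequently the gradient of
\[
\Phi_\eta(z)=\tfrac12\|z-Re_1\|^2+\tfrac\mu2\log\det X(z)X(z)^T
\]
converges to $\nabla\Phi$ uniformly on $\cB$ as $\eta\to0$. Fix $\eta>0$ for which $\Phi_\eta$ has no critical point in $\cB$.

\emph{Step 3.} We define the measurements. Every $K\times n$ matrix is uniquely $X(z)+V$, with $V$ orthogonal to the directions of the affine family. Put $U=X(Re_1)$. For $L>0$, define the injective linear map $\cA_L$ by
\[
\cA_L\big(X(z)+V-U\big)=(z-Re_1,\ LV),
\]
and let $y=\cA_L(U)$. We claim that for some $L$, and all $\delta\le1/L$, no local minimum of \eqref{eq:F} has residual norm at most $\rho$.

Otherwise there are such minima $X(z)+V$ with $L\to\infty$ and $\delta\to0$. They have $z\in\cB$ and $V\to0$, and along a subsequence $z\to\bar z\in\cB$. The penalty $\lambda\log\det(\delta I+(XX^T)^{1/2})$ is smooth in $(X,\delta)$ near $(X(\bar z),0)$, because $X(\bar z)$ has full rank. The derivative of $F$ in $z$ vanishes at each of these minima, and does not involve $L$. In the limit $\nabla\Phi_\eta(\bar z)=0$, a contradiction.

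To obtain square matrices, append $n-K$ zero rows to $U$ and observe all entries of the new rows. Shrinking these rows toward zero increases no singular value, and strictly decreases the residual unless they already vanish. They therefore vanish at every local minimum, and the first $K$ rows form a local minimum of the previous problem.

Finally, replacing $(\cA,U)$ by $(\nu\cA,U/\nu)$ is equivalent to replacing $\delta$ by $\nu\delta$. A small $\nu$ gives both the norm bound and $\nu\delta_0\le1/L$. Since $\rho^2=2\gamma\lambda m^{K-1}$, the proof is complete. $\square$

\end{document}
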